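# A Short Proof of the Convergence of Bayesian Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the regret bound of Fu, He, Tian and Tao (2024) for Bayesian bilevel optimization (BBO), in which expected improvement (EI) selects hyperparameters and stochastic gradient descent (SGD) trains the model. At the inner level, the training examples that SGD never draws serve as a test set, so no stability theory is needed. At the outer level, the maximal EI values telescope against a running minimum. Comparing each round with an earlier one also removes an exponential factor from the original bound. The only concentration results used are Hoeffding's lemma and McDiarmid's inequality.

## 1 Introduction

A common way to tune a learning algorithm is to train it with $N$ steps of SGD, pass the validation loss to a Bayesian optimizer, and repeat for $T$ rounds. Fu et al. (2024) analyzed this procedure by regarding the error of each inner run as observation noise. Their main result (their Theorem 3) bounds the regret of EI, with probability at least $1-\delta$, by

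$$
R_T=\mathcal O\!\left(\frac{\beta_T^2\sqrt{T\gamma_T}}{\tau(\beta_T)-\beta_T}+\frac{T}{\sqrt N}\right),\qquad \beta_T^2=B^2+\frac{T\varphi^2(N)}{\sigma^2N}.\tag{1.1}
$$

Here $\gamma_T$ is the maximum information gain, $B$ bounds the norm of the objective, and $\sigma^2$ is the noise parameter of the surrogate model. Also, $\tau(x)=x\Phi(x)+\phi(x)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The factor $\varphi(N)$ is polylogarithmic and of order at least $\log^{3/2}(N/\delta)$. Suppressing it, they obtain the rate $\sqrt{T\gamma_T}$ for $N\asymp T$.

Their proof rests on three substantial inputs: a sharp generalization theorem for stable algorithms, a high-probability convergence theorem for SGD, and an earlier regret analysis of EI. Its last step is also delicate. For $N\asymp T$, the factor $1/(\tau(\beta_T)-\beta_T)$ is at least $\exp(c\log^3T)$, so (1.1) does not give the rate $\sqrt{T\gamma_T}$ even up to logarithms.

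We dispense with all three inputs and repair the last step. The contributions are as follows.

1. We bound the inner error using one potential function and the undrawn training examples.
2. We reduce the analysis of EI to two deterministic inequalities. They give (1.1) as written, with no suppressed logarithms.
3. The same inequalities give the rate $\sqrt{T\gamma_T}$ for $N\asymp T$, with the suppressed factor made explicit as $\log^2(2T/\delta)$.

We make two tacit conventions of the original statement explicit. One is this logarithmic factor. The other is a sampling condition that allows the inner bound to be used at adaptively chosen hyperparameters. Appendix D shows that the statement is false if either is simply dropped. The whole proof is in Appendices A–C.

## 2 Related Work

**Bayesian optimization.** The information gain argument is due to Srinivas et al. (2010). Bull (2011) compared EI with the true improvement at the optimum. In the noiseless case he also carried a bound forward from an earlier round, using monotonicity of the best observation. Wang & de Freitas (2014) treated noise.

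The closest outer-level analysis is that of Tran-The et al. (2022), which Fu et al. cite as Gupta et al. From it we take two ideas: evaluating EI at the reported point, and telescoping with the help of decreasing posterior variances. Our formula for the variance is standard; see Vakili et al. (2021). Later analyses concern objectives drawn from a Gaussian process (J. Wang et al., 2025) or a modified incumbent (S. Wang et al., 2026).

**Stochastic gradient descent.** We use the moving comparison point of Zamani & Glineur (2025), which Liu & Zhou (2024) combined with exponential supermartingales. Our potential is an explicit relative of the Moreau envelopes in Grimmer & Shen (2026) and Condat & Richtárik (2026).

Testing on undrawn examples is the out-of-bag idea of Breiman (1996). Linearization at the population minimizer appears in Carmon et al. (2024). Koren et al. (2022) proved a population bound for averaged iterates of with-replacement SGD without assuming smoothness.

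**Remark.** The only earlier proof of (1.1) that we know is the original one. We have not seen the out-of-bag argument used for the last iterate, or the comparison of rounds used to remove the exponential factor.

## 3 Preliminaries

Let $\ell:\Lambda\times\Theta\times\mathcal Z\to[-M,M]$ be a loss, and put

$$
L(\lambda,\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\lambda,\theta,z),\qquad f(\lambda)=\min_{\theta\in\Theta}L(\lambda,\theta)=L(\lambda,\theta^*_\lambda).
$$

Let $\lambda^*$ minimize $f$ on the compact set $\Lambda$. As in Fu et al., the extrema that occur are assumed to be attained. All maps and choices are measurable.

**Regret.** In round $t$ the algorithm queries $\lambda_t$ and trains a model $\theta^N_{\lambda_t}$. It then reports some $\lambda_t^+\in\{\lambda_1,\dots,\lambda_t\}$, together with the model trained there. The regret is

$$
R_T=\sum_{t=1}^T\Big(L(\lambda_t^+,\theta^N_{\lambda_t^+})-f(\lambda^*)\Big).
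$$

### 3.1 Inner Level of BBO: Training

The set $\Theta\subseteq\mathbb R^p$ is closed and convex. The loss is convex and differentiable in $\theta$, with $\|\nabla_\theta\ell\|\le K$. The training examples $z_1,\dots,z_n$ and the $m$ validation examples are independent draws from $\mathcal D$. With independent uniform indices $i_j\in\{1,\dots,n\}$, SGD computes

$$
\theta_{j+1}=\Pi_\Theta\big(\theta_j-\eta\nabla_\theta\ell(\lambda,\theta_j,z_{i_j})\big),\qquad 0\le j<N,
$$

and returns $\theta_\lambda^N=\theta_N$. As in Fu et al., $N\asymp n\asymp m$ and $\eta\asymp N^{-1/2}$. We take $N,n\ge2$.

The projection $\Pi_\Theta$ does nothing if the iterates stay in $\Theta$, as their algorithm presupposes. The fixed starting point $\theta_0\in\Theta$ satisfies $\|\theta_0-\theta_\lambda^*\|\le D$ for all $\lambda$. This constant is implicit in the SGD rate that they quote.

The observation $y_t$ is the mean validation loss of $(\lambda_t,\theta^N_{\lambda_t})$. Write

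$$
\varepsilon_t=y_t-f(\lambda_t),\qquad \Delta_t=L(\lambda_t,\theta^N_{\lambda_t})-f(\lambda_t).
$$

Fu et al. bound these errors for a fixed $\lambda$ and apply the bound at the random point $\lambda_t$. Either of the following conditions justifies that step, and we assume one of them.

- **(F) Fresh data.** Each round draws new training and validation sets.
- **(R) Reused data.** All rounds share the same sets, and $\Lambda\subset\mathbb R^d$. Both $\ell$ and $\nabla_\theta\ell$ are $A$-Lipschitz in $(\lambda,\theta)$ for every $z$.

For finite $\Lambda$, the Lipschitz conditions in (R) follow from their assumption of smoothness in $\theta$.

### 3.2 Outer Level of BBO: Tuning

Let $k\not\equiv0$ be a positive semidefinite kernel with $k(\lambda,\lambda)\le1$. Assume that $f$ lies in its reproducing kernel Hilbert space and $\|f\|_k\le B$, where $B>0$. In particular, $|f|\le B$.

Fix $\sigma>0$. With $\boldsymbol K_t=[k(\lambda_i,\lambda_j)]_{i,j\le t}$, $\boldsymbol k_t(\lambda)=[k(\lambda_i,\lambda)]_{i\le t}$ and $\boldsymbol y_t=[y_i]_{i\le t}$, the posterior mean and variance are

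$$
\mu_t(\lambda)=\boldsymbol k_t(\lambda)^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol y_t,\qquad
\sigma_t^2(\lambda)=k(\lambda,\lambda)-\boldsymbol k_t(\lambda)^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol k_t(\lambda).
$$

For $t=0$ these are $0$ and $k(\lambda,\lambda)$. The information gain $\gamma_T$ is the maximum of $\frac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_T)$ over all sequences of $T$ points. It satisfies $\gamma_T\ge\gamma_1>0$.

The first point $\lambda_1=\lambda_1^+$ is arbitrary. For $t\ge2$ and a standard normal variable $Z$, set

$$
\mu_t^+=\min_{i<t}\mu_{t-1}(\lambda_i),\qquad EI_t(\lambda)=\mathbb E_Z\big(\mu_t^+-\mu_{t-1}(\lambda)+\sigma_{t-1}(\lambda)Z\big)_+ .\tag{3.1}
$$

We use (3.1) also at points of zero variance. The query $\lambda_t$ is any maximizer of $EI_t$. The report $\lambda_t^+$ is any of $\lambda_1,\dots,\lambda_t$ satisfying $\mu_{t-1}(\lambda_t^+)\le\mu_t^+$. This includes the rule of Fu et al., which minimizes $\mu_{t-1}$ over those points.

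Implied constants may depend on $K,M,D,B,\sigma,\gamma_1$ and the constants in $\asymp$. Under (R) they may also depend on $A$ and $\Lambda$. They do not depend on $N$, $T$ or $\delta\in(0,1)$.

## 4 Main Results

### 4.1 Inner Level of BBO: Excess Risk Bound

**Theorem 1.** *There is a constant $C$ such that, with probability at least $1-\delta$,*

$$
\max_{t\le T}\max\{\Delta_t,|\varepsilon_t|\}\le\rho:=\frac{C\log(2NT/\delta)}{\sqrt N}.
$$

**Remark 1.** This is the only probabilistic step, and the only one that uses (F) or (R). The rest of the proof shows that *any* bound $\rho$ on these errors implies $R_T=\mathcal O((1+T\rho^2)\sqrt{T\gamma_T})$. It therefore applies whenever the error bound used by Fu et al. holds.

### 4.2 Outer Level of BBO: Regret Bound

Define

$$
s_t=\sigma_{t-1}(\lambda_t),\qquad b_t=\Big(B^2+\sigma^{-2}\sum_{i<t}\varepsilon_i^2\Big)^{1/2}.
$$

The next lemma collects known facts, which are reproved in Appendix B.

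**Lemma 2.** *For arbitrary queries and errors, all $\lambda\in\Lambda$, and $1\le t,r\le T$,*

$$
|\mu_{t-1}(\lambda)-f(\lambda)|\le b_t\sigma_{t-1}(\lambda),\qquad \sigma_t(\lambda)\le\sigma_{t-1}(\lambda),\qquad \sum_{i\le r}s_i=\mathcal O(\sqrt{r\gamma_T}).
$$

**Theorem 3.** *With probability at least $1-\delta$, BBO with EI satisfies*

$$
R_T=\mathcal O\!\left(\Big(1+\frac TN\log^2\frac{2NT}{\delta}\Big)\sqrt{T\gamma_T}\right).\tag{4.1}
$$

*In particular, (1.1) holds for all $N$ and $T$. If $N\asymp T$, then*

$$
R_T=\mathcal O\big(\sqrt{T\gamma_T}\,\log^2(2T/\delta)\big).
$$

**Proof Sketch of Theorem 3.** Up to a multiple of $s_t$, the largest EI value in round $t$ is at most the decrease of the best upper confidence bound so far. These values therefore have a small sum. They also control the regret, at the price of a factor $1/\Phi(-b_t)$. That factor stays bounded for the first $\mathcal O(\rho^{-2})$ rounds. A later report cannot be much worse than an earlier one, so we charge every round to one of these early rounds.

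**Comparison with previous works.** The table lists what replaces each part of the original proof.

| Step | Fu et al. (2024) | This paper |
|---|---|---|
| Optimization error | Quoted from Lei & Tang (2018) | Proved from the one-step inequality (A.1) |
| Generalization | Stability of SGD, a Chernoff bound, and the theorem of Bousquet et al. (2020) | Undrawn examples and convexity |
| Confidence bound | Norm expansion in the space of the posterior kernel | Cauchy–Schwarz |
| Sum of improvements | Quoted from Tran-The et al. (2022), who split into cases and pass to a subsequence | One running minimum |
| EI at the optimum | Two lower bounds combined through identities for $\tau$ | Restricting (3.1) to $Z\ge b_t$ |
| Rate for $N\asymp T$ | $\varphi(N)$ treated as constant | Comparison with an earlier round |

The out-of-bag argument costs a factor $4^{N/n}$ in $C$. This is bounded because $N\asymp n$.

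**Practical insights: the inner unit horizon.** By (4.1), taking $N\asymp T\log^2(2T/\delta)$ gives $R_T=\mathcal O(\sqrt{T\gamma_T})$ with no logarithmic factor. Shorter inner runs increase the bound only polynomially in $T/N$.

## 5 Conclusion

The convergence of BBO with EI follows from two telescoping sums and elementary concentration. The argument recovers the bound of Fu et al. and replaces its exponential dependence on the accumulated inner error by a polynomial one. We do not know the best power of the logarithm when $N\asymp T$.

## A Proof of Theorem 1

We use two classical facts.

- **Hoeffding's lemma (1963).** If $X$ takes values in an interval of length $c$, then $\mathbb Ee^{\alpha(X-\mathbb EX)}\le e^{\alpha^2c^2/8}$ for all real $\alpha$.
- **McDiarmid's inequality (1989).** Suppose a function of $r$ independent variables changes by at most $c$ when one variable changes. With probability at least $1-\delta$, it is within $c\sqrt{r\log(2/\delta)/2}$ of its mean.

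Fix $\lambda$ and omit it from the notation. Let $G(\theta)=\frac1n\sum_i\ell(\theta,z_i)$.

**Lemma 4.** *Fix the training set and $u\in\Theta$. With probability at least $1-\delta$ over the indices,*

$$
G(\theta_N)-G(u)+\frac{\|\theta_N-u\|^2}{4\eta(N+1)}\le\frac{\|\theta_0-u\|^2}{2\eta(N+1)}+2\eta K^2\log\frac{3N}\delta .
$$

*Proof.* Set $u_0=u$. For $0\le j\le N$, define

$$
v_j=\frac{\theta_j-u_j}{N-j+1},\qquad u_{j+1}=u_j+v_j,\qquad P_j=G(u_j)+\frac{\|\theta_j-u_j\|^2}{2\eta(N-j+1)}.
$$

Every $u_j$ lies in $\Theta$, and $u_{N+1}=\theta_N$.

Let $j<N$, $h=N-j$ and $g_j=\nabla\ell(\theta_j,z_{i_j})$. The slope of $G$ is nondecreasing along the segment from $u_j$ to $\theta_j$, so $G(u_{j+1})-G(u_j)\le\langle\nabla G(\theta_j),v_j\rangle$. Since $\theta_j-u_{j+1}=hv_j$ and projection is nonexpansive, $\|\theta_{j+1}-u_{j+1}\|\le\|hv_j-\eta g_j\|$. Expanding the square gives

$$
P_{j+1}-P_j\le\langle\nabla G(\theta_j)-g_j,v_j\rangle-\frac{\|v_j\|^2}{2\eta}+\frac{\eta K^2}{2h}.\tag{A.1}
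$$

At the last step,

$$
G(\theta_N)\le G(u_N)+K\|v_N\|\le P_N-\frac{\|v_N\|^2}{4\eta}+\eta K^2.
$$

Add these inequalities and use $1+\frac12\sum_{h\le N}1/h\le2\log(3N)$. The result is

$$
G(\theta_N)+\sum_{j=0}^N\frac{\|v_j\|^2}{4\eta}\le P_0+2\eta K^2\log(3N)+W,\qquad
W=\sum_{j<N}\Big(\langle\nabla G(\theta_j)-g_j,v_j\rangle-\frac{\|v_j\|^2}{4\eta}\Big).
$$

Given the earlier indices, $v_j$ is fixed. The variable $\langle g_j,v_j\rangle$ then has mean $\langle\nabla G(\theta_j),v_j\rangle$ and absolute value at most $K\|v_j\|$. Applying Hoeffding's lemma successively, with $\alpha=1/(2\eta K^2)$, gives $\mathbb Ee^{\alpha W}\le1$. By Markov's inequality, $W\le2\eta K^2\log(1/\delta)$ with probability at least $1-\delta$.

Finally, $\|\theta_N-u\|^2=\|\sum_{j=0}^Nv_j\|^2\le(N+1)\sum_{j=0}^N\|v_j\|^2$. ∎

*Proof of Theorem 1.* **One hyperparameter.** Put $a=\log(2/\delta)$ and $\Delta=L(\theta_N)-L(\theta^*)\in[0,2M]$. Let $U$ be the set of indices that SGD never draws, and define

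$$
d_i=\ell(\theta_N,z_i)-\ell(\theta^*,z_i),\qquad \zeta=\frac1n\sum_{i\notin U}\big(\nabla\ell(\theta^*,z_i)-\nabla L(\theta^*)\big).
$$

By McDiarmid's inequality, each of the following holds with probability at least $1-\delta/5$.

1. $|U|\ge4^{-N/n}n-\mathcal O(\sqrt{Na})$. Indeed, $\mathbb E|U|=n(1-1/n)^N\ge4^{-N/n}n$, and changing one index changes $|U|$ by at most $1$.
2. $\sum_{i\in U}d_i\ge|U|\Delta-\mathcal O(\sqrt{Na})$. Given the indices and the drawn examples, $\theta_N$ is fixed. These $d_i$ are then independent, have mean $\Delta$, and lie in $[-2M,2M]$.
3. $\|\zeta\|=\mathcal O(\sqrt{a/N})$. Given the indices, $\mathbb E\|\zeta\|^2\le K^2/n$, and changing one example changes $\|\zeta\|$ by at most $2K/n$.
4. The validation loss is within $\mathcal O(\sqrt{a/N})$ of $L(\theta_N)$, since the validation set is independent of $\theta_N$.

For the drawn examples, convexity and the optimality condition $\langle\nabla L(\theta^*),\theta_N-\theta^*\rangle\ge0$ give

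$$
\frac1n\sum_{i\notin U}d_i\ge\langle\zeta,\theta_N-\theta^*\rangle\ge-\frac{\|\theta_N-\theta^*\|^2}{4\eta(N+1)}-\eta(N+1)\|\zeta\|^2.
$$

Since $\frac1n\sum_{i=1}^nd_i=G(\theta_N)-G(\theta^*)$, items 1–3 imply

$$
4^{-N/n}\Delta\le\left[G(\theta_N)-G(\theta^*)+\frac{\|\theta_N-\theta^*\|^2}{4\eta(N+1)}\right]+\mathcal O\Big(\frac a{\sqrt N}\Big).\tag{A.2}
$$

Bound the bracket by Lemma 4 with failure probability $\delta/5$, and use item 4. With probability at least $1-\delta$, both $\Delta$ and the absolute observation error are $\mathcal O(\log(2N/\delta)/\sqrt N)$.

**All rounds.** Under (F), condition on the past, apply this bound at $\lambda_t$ with failure probability $\delta/T$, and take a union bound.

Under (R), run SGD at every $\lambda$ using the indices of round $t$. The gradient is monotone and $A$-Lipschitz, so one step at a fixed $\lambda$ multiplies squared distances by at most $1+\eta^2A^2$. The distance $r_j$ between the $j$th iterates at $\lambda$ and $\lambda'$ therefore satisfies

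$$
r_0=0,\qquad r_{j+1}\le(1+\eta^2A^2)^{1/2}r_j+\eta A\|\lambda-\lambda'\|.
$$

Because $N\eta^2=\mathcal O(1)$, this gives $r_N=\mathcal O(\sqrt N\|\lambda-\lambda'\|)$. Also, $f$ is $A$-Lipschitz, being a minimum of $A$-Lipschitz functions. Both errors are thus $\mathcal O(\sqrt N)$-Lipschitz in $\lambda$. A union bound over the $T$ rounds and a $1/N$-net of $\Lambda$, of size $\mathcal O(N^d)$, completes the proof. ∎

## B Proof of Lemma 2

Fix $\lambda$. For $w\in\mathbb R^t$, let $h_w=k(\lambda,\cdot)-\sum_{i\le t}w_ik(\lambda_i,\cdot)$. The quadratic

$$
\|h_w\|_k^2+\sigma^2\|w\|^2=k(\lambda,\lambda)-2w^\top\boldsymbol k_t(\lambda)+w^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)w
$$

has minimum $\sigma_t^2(\lambda)$, attained at $w=(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol k_t(\lambda)$. Restricting to $w_t=0$ shows that $\sigma_t\le\sigma_{t-1}$. At the minimizer, Cauchy–Schwarz gives

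$$
|f(\lambda)-\mu_t(\lambda)|=\Big|\langle f,h_w\rangle_k-\sum_{i\le t}w_i\varepsilon_i\Big|\le b_{t+1}\sigma_t(\lambda).
$$

This also holds for $t=0$, with empty sums.

Successive Schur complements give $\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_T)=\prod_{t\le T}(1+\sigma^{-2}s_t^2)$. Since $s_t^2\le1$, concavity of the logarithm yields

$$
\log(1+\sigma^{-2})\sum_{t\le T}s_t^2\le\sum_{t\le T}\log(1+\sigma^{-2}s_t^2)\le2\gamma_T.
$$

The last claim follows by Cauchy–Schwarz. ∎

## C Proof of Theorem 3

Write $e_t=EI_t(\lambda_t)=\max_\lambda EI_t(\lambda)$.

**Lemma 5.** *For arbitrary errors, $2\le r\le T$ and $2\le j\le t\le T$,*

$$
\sum_{i=2}^re_i\le2B+(2b_r+1)\sum_{i=1}^rs_i=\mathcal O\big(b_r\sqrt{r\gamma_T}\big),\tag{C.1}
$$

$$
f(\lambda_t^+)-f(\lambda^*)\le3b_Te_t+\Big(6b_T+\frac1{\Phi(-b_j)}\Big)e_j.\tag{C.2}
$$

*Proof.* Let $V_t=\min_{i\le t}\{f(\lambda_i)+b_rs_i\}$. For $2\le t\le r$, Lemma 2 gives $\mu_t^+\le V_{t-1}$ and $\mu_{t-1}(\lambda_t)\ge V_t-2b_rs_t$. Since $V_t\le V_{t-1}$,

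$$
e_t\le\big(\mu_t^+-\mu_{t-1}(\lambda_t)\big)_++s_t\le V_{t-1}-V_t+(2b_r+1)s_t.
$$

Summing and using $V_1-V_r\le2B+b_rs_1$ proves (C.1).

Next, evaluate (3.1) at two points. At $\lambda_t^+$, the integrand is at least $\sigma_{t-1}(\lambda_t^+)Z_+$, and $\mathbb EZ_+\ge1/3$. At $\lambda^*$, it is at least $\mu_t^+-f(\lambda^*)$ whenever $Z\ge b_t$. Hence, in every round $t\ge2$,

$$
\sigma_{t-1}(\lambda_t^+)\le3e_t,\qquad \mu_t^+-f(\lambda^*)\le\frac{e_t}{\Phi(-b_t)}.\tag{C.3}
$$

The reporting rule gives $\mu_{t-1}(\lambda_t^+)\le\mu_{t-1}(\lambda_j^+)$ for $j\le t$. By Lemma 2 and the first part of (C.3),

$$
f(\lambda_t^+)-3b_Te_t\le\mu_{t-1}(\lambda_j^+)\le f(\lambda_j^+)+3b_Te_j\le\mu_j^++6b_Te_j.
$$

The second part of (C.3), applied in round $j$, now gives (C.2). ∎

*Proof of Theorem 3.* Work on the event of Theorem 1, and put $q=\lceil1+T\rho^2\rceil$. We show that $R_T=\mathcal O(q\sqrt{T\gamma_T})$, which is (4.1). Since $R_T\le2MT$, we may assume $q\le T$.

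For $t\ge2$, apply (C.2) with $j=1+\lceil(t-1)/q\rceil$, which lies between $2$ and $t$. Each value of $j$ occurs at most $q$ times, and the largest value $r$ is at most $3T/q$. Thus

$$
b_r^2\le B^2+\frac{r\rho^2}{\sigma^2}\le B^2+\frac3{\sigma^2},\qquad b_T=\mathcal O(\sqrt q).
$$

The first round contributes at most $2B$. Summing and using (C.1),

$$
\begin{aligned}
\sum_{t=1}^T\big(f(\lambda_t^+)-f(\lambda^*)\big)
&\le2B+3b_T\sum_{t=2}^Te_t+q\Big(6b_T+\frac1{\Phi(-b_r)}\Big)\sum_{j=2}^re_j\\
&=\mathcal O\big(q\sqrt{T\gamma_T}+q^{3/2}\sqrt{r\gamma_T}\big)=\mathcal O\big(q\sqrt{T\gamma_T}\big).
\end{aligned}
$$

The excess risks of the reported models add at most $T\rho\le\sqrt{qT}$. This proves (4.1), and with it the claim for $N\asymp T$.

To deduce (1.1), put $x=T/N$. We have $\log(2NT/\delta)\le2\log(2N/\delta)+\sqrt x$ and $\log(2N/\delta)=\mathcal O(\varphi(N))$. Therefore

$$
1+x\log^2(2NT/\delta)=\mathcal O(\beta_T^2+\beta_T^4).
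$$

For $\beta>0$ we also have $0<\tau(\beta)-\beta=\phi(\beta)-\beta\Phi(-\beta)\le e^{-\beta^2/2}$. Hence $\beta_T^2/(\tau(\beta_T)-\beta_T)\ge\beta_T^2+\beta_T^4/2$, and (4.1) implies (1.1). ∎

## D Extensions and Limits

Nothing in this appendix is needed for Theorem 3. We will use the case $j=t$ of Lemma 5, which gives, for arbitrary errors,

$$
\sum_{t\le T}\big(f(\lambda_t^+)-f(\lambda^*)\big)=\mathcal O\!\left(\Big(b_T^2+\frac{b_T}{\Phi(-b_T)}\Big)\sqrt{T\gamma_T}\right).\tag{D.1}
$$

Both counterexamples below use the freedom to break ties, which the original algorithm leaves open.

### D.1 The Logarithm at $N\asymp T$ Cannot Be Deleted

Take $\Lambda=\Theta=[0,1]$, $k\equiv1$ and $\ell=z\theta$, where $z=-1$ with probability $1/3$ and $z=1$ otherwise. Use (F), $N=n=m=T$ and $\eta=T^{-1/2}$. Then $L=\theta/3$, $f\equiv0$ and $\gamma_T\asymp\log T$.

Let $r=\lfloor\frac12\log_3T\rfloor$. By Jensen's inequality, the last $r$ examples drawn in a run all equal $-1$ with probability at least $3^{-r}\ge T^{-1/2}$. Such a run ends with $\theta_N\ge r\eta$. Cesari & Colomboni (2026, Theorem 4) use the same mechanism.

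With probability tending to one, such a run occurs in the first $\lfloor T/2\rfloor$ rounds. The posterior mean and EI are constant in $\lambda$. The algorithm may therefore query distinct points and report this run from then on. In that case $R_T\ge Tr\eta/6\asymp\sqrt T\log T$, which is not $\mathcal O(\sqrt{T\gamma_T})$.

### D.2 Retraining Removes the Logarithm in Fixed Dimension

Assume (F), let $\Theta$ have diameter at most $D$, and retrain each reported model on fresh data. Theorem 3 of the preprint of Cesari & Colomboni (2026), applied to the empirical distribution, gives a constant $C_p$ depending only on $p$ such that

$$
G(\theta_N)-\min_\Theta G\le C_p\Big(\frac{D^2}{N\eta}+\eta K^2\log\frac e\delta\Big)
$$

with probability at least $1-\delta$.

Use this in (A.2) in place of Lemma 4. Both errors of a single run become $\mathcal O(\log(2/\delta)/\sqrt N)$, for every $\delta$, so their second moments are $\mathcal O(1/N)$. Now fix $\delta$ and take $N\asymp T$. By Markov's inequality, with probability at least $1-\delta$, we have $b_T=\mathcal O(1)$ and the reported models have total excess risk $\mathcal O(\sqrt T)$. Then (D.1) gives $R_T=\mathcal O(\sqrt{T\gamma_T})$, with a constant that also depends on $p$ and $\delta$.

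### D.3 Reused Data Require Some Condition

Let $\mathcal Z\subset[0,1]$ be a Cantor set that is linearly independent over $\mathbb Q$ (Mycielski, 1964), and let $\mathcal D$ be nonatomic on it. For $w\in[0,1]$, let $S(w)$ be the finite set of elements of $\mathcal Z$ that occur when $w$ is written as a rational combination of them. Set $S(w)=\emptyset$ if there is no such combination.

On $\Lambda=\{0,1\}\times[0,1]$, define

$$
k\big((a,w),(a',w')\big)=\mathbf 1\{a=a'\},\qquad
\ell\big((a,w),\theta,z\big)=\begin{cases}z-a,&z\in S(w),\\ z+a,&z\notin S(w).\end{cases}
$$

Then $f(a,w)=\mathbb Ez+a$ and $\gamma_T=\mathcal O(\log T)$. The assumptions in $\theta$ hold trivially.

Reuse one validation set, and start at $\lambda_1=(0,0)$. The observation $y_1$ is the mean of the validation examples, so $S(y_1)$ contains all of them. EI does not depend on $w$, so every later query may take $w=y_1$.

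All observations are then exact values of $\tilde f(a,w)=y_1-a$, and $\|\tilde f\|_k\le1$. By (D.1) applied to $\tilde f$, all but $\mathcal O(\sqrt{T\log T})$ reports have $a=1$. Hence $R_T=T-o(T)$, however large $N$ is.
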